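# SPARSE DECOMPOSITION OVER SEPARABLE GAUSSIAN DICTIONARIES: UNIFORM ℓ¹ RECOVERY AT THE OPTIMAL SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an $m_1\times m_2$ matrix $S$ from the $n_1\times n_2$ signal $X=ASB^T$, when $S$ has at most $d_1$ nonzero entries per column, $d_2$ per row and $k$ in total. Let $A$ and $B$ be independent Gaussian matrices with $n_l\le m_l$. We prove that, with high probability, $\ell^1$ minimization recovers all such $S$ simultaneously and stably, provided that $n_l\ge Cd_l\log(em_l/d_l)$ for $l=1,2$ and $n_1n_2\ge Ck\log(em_1m_2/k)$. If $d_1,d_2\ge2$ and the three sparsity bounds are attainable, these conditions are also necessary, up to constants, for $\ell^1$ recovery with any $A$ and $B$. The result covers cases in which the restricted isometry property fails on this class of matrices.

***Index Terms***— Sparse Decomposition, Separable Dictionaries, Kronecker Compressive Sensing, Basis Pursuit, Null Space Property.

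## 1. INTRODUCTION

A sparse decomposition writes a signal as a combination of few atoms of an overcomplete dictionary. One wants it to be unique, and one wants a tractable algorithm to find it. For one-dimensional (1D) signals of length $n$ and $m$ Gaussian atoms, Basis Pursuit (BP) [2] finds every $d$-term decomposition once $n\ge Cd\log(em/d)$ [3]. This is a form of the theorem of Kashin, Garnaev and Gluskin [4], and its order cannot be improved [5].

For two-dimensional (2D) signals the atoms are usually separable:
$$X=ASB^T,\qquad A\in\mathbb R^{n_1\times m_1},\quad B\in\mathbb R^{n_2\times m_2},\quad n_l\le m_l.$$
Ghaffari, Babaie-Zadeh and Jutten [1] showed that the spark of $B\otimes A$ is at most that of either factor. Hence no guarantee for arbitrary supports can go beyond about $\min(n_1,n_2)$ coefficients (see also [6, 7]). They proved uniqueness among matrices supported on a small block, and noted that such matrices are sparse in each column, in each row and in total. In their experiment, randomly placed coefficients were recovered up to about $n_1n_2/4$.

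This suggests that these three counts are all that matters. Call a set $E$ of positions a *$(d_1,d_2,k)$-pattern* if it has at most $d_1$ elements in each column, $d_2$ in each row and $k$ in total. The 1D theory, applied to one column, to one row and to the whole matrix, suggests the conditions
$$n_1\ge Cd_1\log\frac{em_1}{d_1},\qquad n_2\ge Cd_2\log\frac{em_2}{d_2},\qquad n_1n_2\ge Ck\log\frac{em_1m_2}{k}.\tag{1}$$
We prove that, for independent Gaussian $A$ and $B$, these conditions suffice for BP to recover every matrix supported on such a pattern.

The closest earlier result is that of Dasarathy, Shah, Bhaskar and Nowak [8]. They recover a *fixed* $m\times m$ matrix with $d$ nonzero entries per row and column, with high probability, using random binary factors with $O(\sqrt{dm}\,\log m)$ rows. They also ask for the correct scaling in the rectangular case. Conditions (1) give that scaling. In the square case they require only $O(\sqrt{dm\log(em/d)})$ rows, and one pair $(A,B)$ serves *all* signals. Unlike [8], we do not treat $A=B$. Roth et al. [9] give uniform guarantees through a restricted isometry property (RIP), but only for matrices with at most $d_1$ nonzero rows, and at the cost of two logarithmic factors in $n_1n_2$.

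Under (1) the RIP can fail, so we argue differently. We remove the heaviest rows and columns of an error matrix, an idea taken from the robustness of tensor codes over finite fields [10, 11]. We remove a number proportional to $n_l$, which is more than the RIP of a factor allows. This is possible because the remaining matrix has small operator norm, and because the removed atoms have an approximate left inverse even when they are nearly dependent. The remaining matrix is handled by a matrix variant of Chevet's comparison argument [12], together with Gaussian decoupling as used in [13].

Section 2 treats one factor. Section 3 proves the null space inequality behind uniqueness, and Section 4 deduces recovery. Section 5 gives the converse and examples.

## 2. ESTIMATES FOR ONE FACTOR

We write $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the entrywise $\ell^1$, Frobenius, operator and nuclear norms. For singular values $\sigma_1\ge\sigma_2\ge\dots$, put
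$$\|X\|_{(s)}^2=\sum_{i\le s}\sigma_i^2,\qquad r_s(X)^2=\sum_{i>s}\sigma_i^2 .$$
Thus $r_s(X)$ is the Frobenius distance to the matrices of rank at most $s$. Weight vectors are identified with diagonal matrices. The symbol $\lesssim$ hides an absolute constant. A *standard* matrix has independent $N(0,1)$ entries. We use four classical facts [14, 15].

- **(G1)** A $\lambda$-Lipschitz function of a standard matrix exceeds its mean, or its median, by $\lambda u$ with probability at most $e^{-u^2/2}$. For $N$ such functions, $\mathbb E\max_i(f_i-\mathbb Ef_i)\le\lambda\sqrt{2\log N}$.
- **(G2)** A standard $q\times p$ matrix satisfies $\mathbb E\sigma_1\le\sqrt q+\sqrt p$ and, if $p\le q$, $\mathbb E\sigma_p\ge\sqrt q-\sqrt p$.
- **(G3)** (Sudakov–Fernique) If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, its expected supremum is no larger.
- **(G4)** For a standard $q\times m$ matrix $G$, a standard vector $g$ and a bounded $T\subset\mathbb R^m$, we have $\mathbb E\sup_{x\in T}\big|\|Gx\|_2-\sqrt q\|x\|_2\big|\lesssim\mathbb E\sup_{x\in T}|\langle g,x\rangle|$.

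In this section $\sqrt n\,A$ is standard of size $n\times m$. Let $\delta>0$ be small, let $1/\delta\le n\le m$, and set
$$p=\lceil\delta n\rceil,\qquad \ell=\log(em/p).$$
There are at most $e^{p\ell}$ sets of $p$ columns. For such a set $I$, let $P_I$ be the orthogonal projection onto the range of $A_I$, and let $\Pi_I=\mathrm{Id}-P_I$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cp}$. Constants do not depend on $\delta$ until it is fixed in Lemma 8.

**Lemma 1.** *Let $G$ be standard of size $q\times m$. There is a random variable $\omega$, with $\mathbb E\omega\lesssim1$ and $\omega\lesssim1$ w.h.p., such that every matrix $Y$ with columns $y_j\in\mathbb R^m$ satisfies*
$$\big|\|GY\|_F-\sqrt q\|Y\|_F\big|\le\omega\big(\sqrt p\,\|Y\|_F+\sqrt\ell\,\alpha(Y)\big),\qquad\alpha(Y)^2=\sum_j\|y_j\|_1^2.$$

*Proof.* Let $\omega$ be the supremum on the left of (G4) for $T=\{x:\sqrt p\|x\|_2\le1,\ \sqrt\ell\|x\|_1\le1\}$. On $T$,
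$$|\langle g,x\rangle|\le2+p^{-1/2}\|(|g|-2\sqrt\ell)_+\|_2 .$$
The last norm has second moment at most $me^{-2\ell}\le p$, so $\mathbb E\omega\lesssim1$. Also $\omega$ is $p^{-1/2}$-Lipschitz, so (G1) applies. Homogeneity gives the inequality for one column, and Minkowski's inequality gives it for $Y$. ∎

Call a weight vector $w$ *light* if $0\le w_i\le1/p$ and $\sum w_i\le1$. Let $\kappa_s(G)$ be the supremum of $\|Gw^{1/2}\|_{(s)}$ over light $w$.

**Lemma 2.** *If $G$ is standard of size $q\times m$, $q\ge p$ and $s\ge\ell$, then $\mathbb E\kappa_s(G)\lesssim\sqrt{sq/p}$. W.h.p., every light $w$ admits an orthogonal projection $\Gamma$ of corank at most $\lceil\ell\rceil$ such that $A^\flat=\Gamma Aw^{1/2}$ and $A^\sharp=(\mathrm{Id}-\Gamma)Aw^{1/2}$ satisfy*
$$\|A^\flat\|\lesssim p^{-1/2},\qquad\|A^\sharp\|_F\lesssim\sqrt{\ell/p}.$$
*In particular, $\kappa_s(A)\lesssim\sqrt{s/p}$ for all $s\ge\ell$.*

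*Proof.* The sum of the $s$ largest eigenvalues of $GwG^T$ is convex and increasing in $w$. Hence $\kappa_s(G)=p^{-1/2}\max_{|I|=p}\|G_I\|_{(s)}$. By (G1) and (G2), the maximum has mean at most $\sqrt s(\sqrt q+\sqrt p)+\sqrt{2p\ell}$. It is also 1-Lipschitz, so $\kappa_{\lceil\ell\rceil}(A)\lesssim\sqrt{\ell/p}$ w.h.p. Let $\Gamma$ remove the $\lceil\ell\rceil$ leading left singular vectors of $Aw^{1/2}$. ∎

**Lemma 3.** *W.h.p., for all $|I|=p$ and all $Y$ whose rows in $I$ vanish and which satisfy $\alpha(Y)\le1$ and $\|Y\|\le p^{-1/2}$,*
$$\|\Pi_IAY\|_F\ge\tfrac12\|Y\|_F-C\sqrt{\ell/p}.$$

*Proof.* Fix $I$ and condition on $A_I$. Jointly in $Y$, the norm $\|P_IAY\|_F$ has the law of $\|GY\|_F/\sqrt n$, where $G$ is standard with $p$ rows. By Lemma 1, for a suitable $C$ the function
$$f(G)=\sup_Y\big(\|GY\|_F-C\sqrt p\|Y\|_F\big)$$
has median $\lesssim\sqrt\ell$. It is $p^{-1/2}$-Lipschitz. Apply (G1) with $u=2\sqrt{p\ell}$ and take a union bound over $I$. This gives
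$$\|P_IAY\|_F\lesssim\sqrt\delta\|Y\|_F+\sqrt{\ell/n}.$$
By Lemma 1, the same bound holds for $\big|\|AY\|_F-\|Y\|_F\big|$. The triangle inequality finishes the proof. ∎

**Lemma 4 (Approximate left inverse).** *W.h.p., for all $|I|=p$ and all positive weights $w$ on $I$ with $\sum w_i\le1$, there is a matrix $\Lambda$ such that*
$$\Lambda A_I=\mathrm{Id}+\Theta,\qquad\|\Lambda\|\le\sqrt8,\qquad\|\Theta w^{1/2}\|_F\lesssim\sqrt{\ell/p}.$$

*Proof.* For $|J|\le p$ put $\Delta_J^2=\sum_{i\le|J|}(|\sigma_i(A_J)-1|-\frac14)_+^2$. We first show that w.h.p. $\Delta_J^2\lesssim|J|\ell/p$ for all such $J$.

If $|J|\le p/\ell$, Lemma 1 gives $\Delta_J=0$. If $j>p/\ell$, there are at most $e^{2j\ell}$ sets of size $j$. Each $\Delta_J$ is $n^{-1/2}$-Lipschitz in $\sqrt nA$, and has median zero by (G1) and (G2). Now (G1) with $u^2=6j\ell$ and a union bound prove the claim.

Consequently, $A_J$ has at most $C|J|\ell/p$ singular values below $1/2$, and
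$$\operatorname{tr}(A_JA_J^T-4\,\mathrm{Id})_+\lesssim|J|\ell/p.$$
Define
$$J_\lambda=\{i\in I:w_i>\lambda\},\qquad\Xi=\int_0^\infty(A_{J_\lambda}A_{J_\lambda}^T-4\,\mathrm{Id})_+\,d\lambda .$$
Since $\int|J_\lambda|\,d\lambda\le1$, we have $\operatorname{tr}\Xi\lesssim\ell/p$. Let $N(\lambda)$ count the eigenvalues of $\Xi$ above $\lambda$. We also have
$$A_I\min(w,\lambda)A_I^T=\int_0^\lambda A_{J_s}A_{J_s}^T\,ds\preceq4\lambda\,\mathrm{Id}+\Xi .$$

Fix $\lambda$, and write $x=w^{1/2}y=x'+x''$, where $x'$ is the restriction of $x$ to $J_\lambda$. On a subspace of vectors $y$ of codimension at most $N(\lambda)+C|J_\lambda|\ell/p$, both $\|A_Ix''\|_2^2\le5\lambda\|y\|_2^2$ and $\|x'\|_2\le2\|A_Ix'\|_2$ hold. Since $\|x''\|_2^2\le\lambda\|y\|_2^2$, on this subspace
$$\|x\|_2^2\le8\|A_Ix\|_2^2+41\lambda\|y\|_2^2 .$$
So the codimension bounds the number of eigenvalues of $Q=w^{1/2}(\mathrm{Id}-8A_I^TA_I)w^{1/2}$ above $41\lambda$. Integration over $\lambda$ gives $\operatorname{tr}Q_+\lesssim\ell/p$.

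With $D=Q_+^{1/2}w^{-1/2}$ we have $8A_I^TA_I+D^TD\succeq\mathrm{Id}$. The matrix formed by stacking $\sqrt8A_I$ on $D$ therefore has a left inverse $[\Lambda_1,\Lambda_2]$ of norm at most one. Take $\Lambda=\sqrt8\Lambda_1$ and $\Theta=-\Lambda_2D$. ∎

## 3. UNIQUENESS

Now let $\sqrt{n_1}A$ and $\sqrt{n_2}B$ be independent and standard. By transposition, assume $n_1\le n_2$. Define $p_l,\ell_l$ for each factor as in Section 2; "w.h.p." now refers to $p_1$. Projections indexed by $I$ belong to $A$, and those indexed by $J$ belong to $B$. Put
$$\ell=\ell_1+\ell_2,\qquad t=\lceil\ell\rceil,\qquad\tau=\sqrt{\ell/(p_1p_2)}.$$

If $\rho$ and $\gamma$ list the $\ell^1$ norms of the rows and columns of a matrix $S$, the Cauchy–Schwarz inequality gives Schur's factorization
$$S=\rho^{1/2}\widehat S\gamma^{1/2},\qquad\|\widehat S\|\le1.\tag{2}$$
Let $\mathcal P$ be the symmetric convex set of matrices for which $\rho$ and $\gamma$ are both light. Let $\mathcal P_0=\{S\in\mathcal P:\|S\|_F\le\tau\}$.

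On $\mathcal P$ we have $\alpha(S)\le p_2^{-1/2}$ and $\alpha(S^T)\le p_1^{-1/2}$. For standard matrices $G$ with $q$ rows, Lemma 1 thus gives
$$\sup_{\mathcal P_0}\|GS\|_F\lesssim\tau\sqrt{q+p_1},\qquad\sup_{\mathcal P_0}\|GS^T\|_F\lesssim\tau\sqrt{q+p_2},\tag{3}$$
both in expectation and w.h.p.

**Lemma 5 (Comparison).** *Consider a bounded family of pairs $U\in\mathbb R^{q\times n}$, $F\in\mathbb R^{q\times m}$, with $q\le n$ and $\|U\|\le1$. Let $|F|=(FF^T)^{1/2}$. For standard matrices of the appropriate sizes,*
$$\mathbb E\sup\langle G,U^TF\rangle\lesssim\mathbb E\sup\langle G_1,F\rangle+\mathbb E\sup\langle G_2,U^T|F|\rangle+\sqrt q\sup\|F\|_*.\tag{4}$$
*In particular,*
$$\mathbb E\sup\langle G,U^TF\rangle\lesssim\mathbb E\sup\langle G_1,F\rangle+\sqrt n\sup\|F\|_*.\tag{5}$$

*Proof.* For two pairs $(U,F)$ and $(V,F')$, we have $\|(U-V)^TF'\|_F=\|(U-V)^T|F'|\|_F$. Therefore
$$\|U^TF-V^TF'\|_F\le\|F-F'\|_F+\big\|U^T|F|-V^T|F'|\big\|_F+\big\||F|-|F'|\big\|_F.$$
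Apply (G3) with the comparison process $\sqrt3(\langle G_1,F\rangle+\langle G_2,U^T|F|\rangle+\langle G_3,|F|\rangle)$, where the $G_i$ are independent. The last two inner products are at most $\|G_2\|\|F\|_*$ and $\|G_3\|\|F\|_*$. Now use (G2). ∎

**Lemma 6.** *If $G_l$ are independent standard $q_l\times m_l$ matrices with $q_l\ge p_l$, then*
$$\mathbb E\sup_{S\in\mathcal P_0}r_t(G_1SG_2^T)\lesssim\tau\sqrt{q_1q_2}.$$

*Proof.* For any $X$ there is an $M$ with $\|M\|_F\le1$, $\|M\|\le t^{-1/2}$ and $\langle X,M\rangle\ge r_t(X)$. To obtain it, replace each singular value $\sigma_i$ of $X$ by $\min(\sigma_i,\sigma_t)$ and normalize; if $r_t(X)=0$, take $M=0$.

Let $q=\min(q_1,q_2)$. Write $M=U^T\Sigma V$, where $U$ and $V$ have $q$ orthonormal rows and $\Sigma$ belongs to
$$\mathcal D=\{\Sigma\text{ diagonal}:\|\Sigma\|_F\le1,\ \|\Sigma\|\le t^{-1/2}\}.$$
Then $\langle G_1SG_2^T,M\rangle=\langle G_1,U^T\Sigma VG_2S^T\rangle$, and $\|\Sigma VG_2S^T\|_*\le\|G_2S^T\|_F$.

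Conditionally on $G_2$, inequality (5) replaces this process by
$$\langle G_1',\Sigma VG_2S^T\rangle=\langle G_2,V^T\Sigma G_1'S\rangle .$$
Conditionally on $G_1'$, a second application removes $V$. By (3), each application costs an additive term $\lesssim\tau\sqrt{q_1q_2}$. It remains to bound $\mathbb E\sup_{\mathcal D}f_\Sigma$, where
$$f_\Sigma=\sup_{S\in\mathcal P_0}\langle S,G_1'^T\Sigma G_2'\rangle$$
and $G_1',G_2'$ are independent and standard with $q$ rows.

The function $f_\Sigma$ is a seminorm in $\Sigma$. At the cost of a factor 2, we may thus replace $\mathcal D$ by a $\frac12$-net in its own norm, of size at most $5^q$. As a function of $G_2'$, $f_\Sigma$ has Lipschitz constant at most $\sup_S\|G_1'S\|_F$. Its mean over $G_2'$ is Lipschitz in $G_1'$ with constant at most $\mathbb E\sup_S\|G_2'S^T\|_F$. Two uses of (G1), together with (3), give
$$\mathbb E\max_\Sigma f_\Sigma\le\max_\Sigma\mathbb Ef_\Sigma+C\tau\sqrt{q_1q_2}.$$

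Fix $\Sigma$ and let $\lambda=\sqrt{\ell/2}\ge1$. Each entry $\xi$ of $G_1'^T\Sigma G_2'$ satisfies
$$\mathbb Ee^{\pm\lambda\xi}=\prod_i(1-\lambda^2\Sigma_{ii}^2)^{-1/2}\le e^{\lambda^2}.$$
Hence $\mathbb E(|\xi|-3\lambda)_+^2\le4e^{-\ell}\le4p_1p_2/(m_1m_2)$. Split each entry at level $3\lambda$, and use $\|S\|_1\le1$ and $\|S\|_F\le\tau$. We obtain
$$\mathbb Ef_\Sigma\le3\lambda+2\tau\sqrt{p_1p_2}\lesssim\tau\sqrt{p_1p_2}.\qquad∎$$

**Lemma 7.** *Let $1\le p\le n$ and $h\ge1$. Let $\mathcal Y$ be a finite family of matrices with $\log(2|\mathcal Y|)\le hp^2$ and $\|Y\|_F\le b$ on $\mathcal Y$. Suppose that $\mathbb E\max_{\mathcal Y}\|YG^T\|_F\le b\sqrt q$ when $G$ is standard with $q\in\{p,n\}$ rows. Then, for $G$ with $n$ rows,*
$$\mathbb E\max_{\mathcal Y}\big|\|YG^T\|_F^2-n\|Y\|_F^2\big|\lesssim b^2\sqrt{hnp}.$$

*Proof.* Let $G'$ be an independent copy of $G$. The matrices $(G\pm G')/\sqrt2$ are also independent and standard. By Jensen's inequality and polarization, the left side is at most
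$$2\,\mathbb E\max|\langle G,X^TY\rangle|,\qquad X=YG'^T.$$
Condition on $G'$ and put $a=\max\|X\|_F$, so that $\mathbb Ea\le b\sqrt n$. Let the rows of $U$ be $p$ leading right singular vectors of $X$, and let $X_0=XU^TU$.

Since $\|X-X_0\|\le a/\sqrt p$, (G1) bounds the contribution of $X-X_0$ by $ab\sqrt{2hp}$.

For $X_0$, apply (4) to the pairs $(\pm U,F)$ with $F=UX^TY$, so that $U^TF=X_0^TY$. We have
$$\|F\|_*\le ab,\qquad\langle G_1,F\rangle\le a\|YG_1^T\|_F.$$
The polar decomposition gives $|F|=FW$ with $\|W\|\le1$. Moreover, $X_0$ is an orthogonal projection times $X$. Thus
$$|\langle G_2,U^T|F|\rangle|=|\langle X_0G_2,YW\rangle|\le b\|XG_2\|_F.$$
Given $G_2$, the matrix $G_2^TG'$ has the law of $(G_2^TG_2)^{1/2}G_1$. Averaging over $G'$ and $G_2$ therefore gives
$$\mathbb E\max\|XG_2\|_F\le\mathbb E\|G_2\|\cdot b\sqrt p\le2b\sqrt{np}.$$
All three terms in (4) thus have mean $\lesssim b^2\sqrt{np}$. ∎

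**Lemma 8.** *There are absolute constants $K$ and $\delta$ such that, if $\ell_1\le p_1$, the following hold w.h.p.*

*(a) $r_t(ASB^T)\lesssim\tau$ for all $S\in\mathcal P_0$.*

*(b) If $|I|=p_1$, $|J|=p_2$, and $S\in\mathcal P$ vanishes on the rows $I$ and on the columns $J$, then*
$$\|S\|_F\le\max\{K\tau,\ 4\|\Pi_IASB^T\Pi_J\|_F\}.$$

*Proof.* Let $K\ge3$. Constants in this proof are independent of $K$ and $\delta$.

For standard $G$ with $q\in\{p_2,n_2\}$ rows, set $\psi_q(A)=\mathbb E_G\sup_{\mathcal P_0}r_t(ASG^T)$. Its mean is $\lesssim\tau\sqrt q$ by Lemma 6, and it is $C\tau\sqrt q$-Lipschitz in $A$ by (3). So w.h.p. $\psi_q(A)\lesssim\tau\sqrt q$. Fix such an $A$ that also satisfies Lemmas 1–3. Since $\|AS\|_F\lesssim\tau$ on $\mathcal P_0$, concentration in $B$ proves (a).

*A finite family.* For each set $\Omega$ of at most $\tau^{-2}$ positions, choose a Frobenius $\tau$-net inside
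$$\{S'\in\mathcal P:\operatorname{supp}S'\subset\Omega,\ \|S'\|_F\le K\tau\},$$
of size at most $(3K)^{|\Omega|}$. The number of sets $\Omega$ is at most $(em_1m_2\tau^2)^{1/\tau^2}\le e^{2p_1p_2}$.

For each net point $S'$, let $\Gamma$ be given by Lemma 2 for the row weights of $S'$. Let $\mathcal Y$ consist of all matrices $Y=\Pi_I\Gamma AS'$ with $|I|=p_1$. Since $\ell_1\le p_1\le p_2$, we have $\log(2|\mathcal Y|)\lesssim p_2^2\log K$.

By (2), $Y=Y_1\gamma^{1/2}$ with $\gamma$ light and $\|Y_1\|\lesssim p_1^{-1/2}$. Hence
$$\|Y\|\lesssim(p_1p_2)^{-1/2},\qquad\|YG^T\|_{(t)}\lesssim p_1^{-1/2}\kappa_t(G).\tag{6}$$
Also $r_t(YG^T)\le r_t(AS'G^T)$ and $S'/K\in\mathcal P_0$. Lemma 2 and the bound on $\psi_q$ now show that Lemma 7 applies with $(p,n)=(p_2,n_2)$, $b=CK\tau$ and $h=C\log K$. Using $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$, and then (G1), we get w.h.p.
$$\max_{\mathcal Y}\big|\|YB^T\|_F-\|Y\|_F\big|\lesssim K\tau(\delta\log K)^{1/4}.\tag{7}$$

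Next fix $J$, condition on $B_J$, and consider those $Y$ whose columns in $J$ vanish. As in Lemma 3, $\max\|YB^TP_J\|_F$ is a function of a standard matrix with $p_2$ rows. Its mean is at most $b\sqrt{p_2/n_2}$. By (6), its Lipschitz constant is $\lesssim(p_1p_2n_2)^{-1/2}$. Taking $u=2\sqrt{p_2\ell_2}$ in (G1), we get w.h.p., for all such $J$ and $Y$,
$$\|YB^TP_J\|_F\lesssim K\tau\sqrt\delta.\tag{8}$$
Assume from now on that Lemma 2 also holds for $B$.

*Proof of (b).* By scaling down, it suffices to treat $\|S\|_F=K\tau$. At most $\tau^{-2}$ entries of $S$ exceed $\tau^2$ in modulus, and the others have Frobenius norm at most $\tau$. So some net point $S'$, supported within the support of $S$, satisfies $(S-S')/2\in\mathcal P_0$. Let $Y=\Pi_I\Gamma AS'$.

Apply Lemma 3 to $\sqrt{p_2}S'$, and use $\|(\mathrm{Id}-\Gamma)AS'\|_F\lesssim\tau$. This gives $\|Y\|_F\ge K\tau/2-C\tau$. By (7) and (8),
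$$\|YB^T\Pi_J\|_F\ge K\tau/2-C\tau-CK\tau(\delta\log K)^{1/4}.$$

On the other hand, $YB^T\Pi_J$ differs from $\Pi_IAS'B^T\Pi_J$ by a matrix of rank at most $t$. Part (a), applied to $(S-S')/2$, yields
$$r_{2t}(YB^T\Pi_J)\le\|\Pi_IASB^T\Pi_J\|_F+C\tau.$$
By (6) and Lemma 2, $\|YB^T\Pi_J\|_{(2t)}\lesssim\tau$. Choose first $K$ large and then $\delta$ small. The last three bounds give $\|\Pi_IASB^T\Pi_J\|_F\ge K\tau/4$. ∎

We can now prove a 2D counterpart of the Garnaev–Gluskin inequality. Write $L_l=\log(em_l/n_l)$ and $L=L_1+L_2$. Let $H_E$ denote the restriction of $H$ to $E$.

**Theorem 1 (2D Null Space Inequality).** *There are absolute constants $C_0,c>0$ with the following property. Let $n_l\le m_l$, and let $A$ and $B$ be independent, with i.i.d. $N(0,1/n_1)$ and $N(0,1/n_2)$ entries. With probability at least $1-C_0e^{-c\min(n_1,n_2)}$, for all $d_1,d_2,k$, all $(d_1,d_2,k)$-patterns $E$ and all matrices $H$,*
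$$\|H_E\|_1\le C_0\Big(\frac{d_1L_1}{n_1}+\frac{d_2L_2}{n_2}+\frac{kL}{n_1n_2}\Big)^{1/2}\Big(\|H\|_1+\sqrt{\frac{n_1n_2}L}\,\|AHB^T\|_F\Big).$$

*Proof.* Fix $K,\delta$ as in Lemma 8. Enlarging $C_0$ disposes of the case $n_1<1/\delta$. Now $p_l$ and $\ell_l$ are comparable to $n_l$ and $L_l$. Put
$$X=AHB^T,\qquad\beta^2=d_1\ell_1/p_1+d_2\ell_2/p_2+k\tau^2.$$
By homogeneity, it suffices to prove $\|H_E\|_1\lesssim\beta$ when $\|H\|_1\le1$ and $\|X\|_F\le\tau$.

This is trivial if $E$ is empty or $\beta\ge1$. So we may assume $\beta<1$ and $\ell_1\le p_1$. Assume that Lemmas 1–4 hold for both factors and that Lemma 8 holds. By continuity, we may suppose that $H$ has no zero entry.

Factor $H=\rho^{1/2}\widehat H\gamma^{1/2}$ as in (2). Let $I$ index the $p_1$ largest $\rho_i$, and let $J$ index the $p_2$ largest $\gamma_j$. The weights on the complements $I'$ and $J'$ are light. Denote the blocks of $H$ on $I\times J$, $I\times J'$, $I'\times J$ and $I'\times J'$ by $H_{11},H_{10},H_{01},H_{00}$. Lemmas 2 and 4 provide
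$$A_{I'}\rho_{I'}^{1/2}=A^\flat+A^\sharp,\qquad B_{J'}\gamma_{J'}^{1/2}=B^\flat+B^\sharp,$$
$$\Lambda A_I=\mathrm{Id}+\Theta,\qquad\Lambda'B_J=\mathrm{Id}+\Theta',$$
where Lemma 4 is used with the weights $\rho_I$ and $\gamma_J$. Below, $O_F(\tau)$ denotes a matrix of Frobenius norm $\lesssim\tau$.

*Step 1: the light block.* Put $X_{00}=A_{I'}H_{00}B_{J'}^T$. Since $\Pi_IX_{00}\Pi_J=\Pi_IX\Pi_J$, Lemma 8(b) gives $\|H_{00}\|_F\lesssim\tau$. This block therefore contributes $\lesssim\sqrt k\,\tau\le\beta$ to $\|H_E\|_1$.

By Lemma 8(a), $r_t(X_{00})\lesssim\tau$. The same holds for $A^\flat\widehat H_{00}B^{\flat T}$, which is $X_{00}$ multiplied by two projections. This matrix has operator norm $\lesssim(p_1p_2)^{-1/2}$, so it is $O_F(\tau)$. The two terms with one $\flat$ and one $\sharp$ are $O_F(\tau)$ by Lemma 2. Hence
$$X_{00}=O_F(\tau)+A^\sharp\widehat H_{00}B^{\sharp T}.\tag{9}$$
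Similarly, $\|\Theta\rho_I^{1/2}\|_F\|B^\flat\|\lesssim\tau$ gives
$$\Theta H_{10}B_{J'}^T=O_F(\tau)+\Theta\rho_I^{1/2}\widehat H_{10}B^{\sharp T}.\tag{10}$$
The symmetric formula holds for $A_{I'}H_{01}\Theta'^T$.

*Step 2: the mixed blocks.* We have
$$H_{10}B_{J'}^T\Pi_J=\big(\Lambda X-\Theta H_{10}B_{J'}^T-\Lambda X_{00}\big)\Pi_J.$$
The rank of $B^\sharp$ is at most $s=\lceil\ell_2\rceil$. So (9) and (10) give $r_s(H_{10}B_{J'}^T\Pi_J)\lesssim\tau$. Define
$$\mu=\tau^2p_2/\ell_2,\qquad T=(\rho_I+\mu\,\mathrm{Id})^{-1/2}H_{10}.$$
Then $r_s(TB_{J'}^T\Pi_J)\lesssim\tau/\sqrt\mu=\sqrt{\ell_2/p_2}$.

Also $T=T_1\gamma_{J'}^{1/2}$ with $\|T_1\|\le1$. Hence
$$\|TB_{J'}^T\Pi_J\|_{(s)}\le\kappa_s(B)\lesssim\sqrt{\ell_2/p_2}.$$
Moreover $\|T\|\le p_2^{-1/2}$ and $\alpha(T^T)^2\le\sum\rho_i\le1$. Lemma 3 for $B$ thus yields $\|T\|_F\lesssim\sqrt{\ell_2/p_2}$.

Let $h_i$ be row $i$ of $H_{10}$, and let $k_i$ be the number of elements of $E$ in row $i$. By Cauchy–Schwarz,
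$$\sum_{i\in I}\sqrt{k_i}\,\|h_i\|_2\le\Big(\sum_ik_i(\rho_i+\mu)\Big)^{1/2}\|T\|_F\lesssim\sqrt{(d_2+k\mu)\ell_2/p_2}\le\beta.\tag{11}$$
This bounds the contribution of $H_{10}$. The block $H_{01}$ is treated symmetrically.

*Step 3: the heavy block.* For an $I\times J$ matrix $V$ with rows $v_i$, let $\nu(V)=\|V_E\|_1$. Then
$$\nu(V)\le\min\Big\{\sqrt k\|V\|_F,\ \sum_i\sqrt{k_i}\|v_i\|_2,\ \sqrt{d_1d_2}\|V\|_*\Big\}.\tag{12}$$
The last bound holds because, by (2), a sign matrix on $E$ has operator norm at most $\sqrt{d_1d_2}$. The middle bound has an analogue for columns.

Expanding $\Lambda X\Lambda'^T$ gives
$$H_{11}=\Lambda X\Lambda'^T-H_{11}\Theta'^T-\Theta H_{11}-H_{10}B_{J'}^T\Lambda'^T-\Lambda A_{I'}H_{01}-W,$$
where
$$W=\Theta H_{11}\Theta'^T+\Theta H_{10}B_{J'}^T\Lambda'^T+\Lambda A_{I'}H_{01}\Theta'^T+\Lambda X_{00}\Lambda'^T.$$
We bound the six terms in turn.

The first is $O_F(\tau)$, so it contributes $\lesssim\beta$. If $\theta'_j$ are the columns of $\Theta'$, then
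$$\nu(H_{11}\Theta'^T)\le\sqrt{d_2}\sum_{j\in J}\gamma_j\|\theta_j'\|_2\le\sqrt{d_2}\,\|\Theta'\gamma_J^{1/2}\|_F\lesssim\beta.$$
The third term is symmetric to this one. By Lemma 1, row $i$ of the fourth term has norm $\lesssim\|h_i\|_2+\sqrt{\ell_2/n_2}\,\rho_i$. By (11) and (12), it contributes $\lesssim\beta$. The fifth term is symmetric to the fourth.

Finally, (9), (10) and the symmetric version of (10) give
$$W=O_F(\tau)+\big[\Theta\rho_I^{1/2},\ \Lambda A^\sharp\big]\,\widehat H\,\big[\Theta'\gamma_J^{1/2},\ \Lambda'B^\sharp\big]^T.$$
The outer factors have Frobenius norms $\lesssim\sqrt{\ell_1/p_1}$ and $\lesssim\sqrt{\ell_2/p_2}$. The product therefore has nuclear norm $\lesssim\sqrt{\ell_1\ell_2/(p_1p_2)}$. By (12), $\nu(W)\lesssim\beta+\beta^2\lesssim\beta$. ∎

## 4. RECOVERING THE SPARSE SOLUTION

Given $X=ASB^T+N$ with $\|N\|_F\le\eta$, BP solves
$$\text{Minimize }\|Z\|_1\quad\text{subject to}\quad\|AZB^T-X\|_F\le\eta.\tag{13}$$
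It needs no knowledge of $d_1$, $d_2$ or $k$.

**Theorem 2 (Uniform Recovery).** *Let $A,B$ be as in Theorem 1, and let (1) hold with a sufficiently large absolute constant $C$. On the event of Theorem 1, for every $S$, every $\|N\|_F\le\eta$ and every $(d_1,d_2,k)$-pattern $E$, each solution $S^*$ of (13) satisfies*
$$\|S^*-S\|_1\le4\|S-S_E\|_1+2\sqrt{n_1n_2/L}\;\eta.$$
*In particular, for $\eta=0$, every $S$ supported on such a pattern is the unique solution.*

*Proof.* By (1), $d_l\le n_l$ and $k\le n_1n_2$. Hence $L_l\le\log(em_l/d_l)$ and $L\le2\log(em_1m_2/k)$. The factor in front of the last parenthesis in Theorem 1 is therefore at most $2C_0/\sqrt C\le1/4$.

Let $H=S^*-S$. Then $\|AHB^T\|_F\le2\eta$, and $\|S^*\|_1\le\|S\|_1$ implies
$$\|H\|_1\le2\|H_E\|_1+2\|S-S_E\|_1\le\tfrac12\|H\|_1+\sqrt{n_1n_2/L}\,\eta+2\|S-S_E\|_1.\qquad∎$$

## 5. OPTIMALITY AND EXAMPLES

The converse adapts the packing argument of [5].

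**Theorem 3 (Necessity).** *Let $2\le d_l\le m_l$ and $\max(d_1,d_2)\le k\le\min(d_1m_2,d_2m_1)$. Suppose that, for some real $A$ and $B$, problem (13) with $\eta=0$ uniquely recovers every matrix supported on a $(d_1,d_2,k)$-pattern. Then (1) holds with a positive absolute constant in place of $C$.*

*Proof.* Consider $M$ positions whose atoms span a space of dimension $r$. Suppose we have at least $(M/3s)^s$ sets of $s$ of these positions, such that the union of any two is a $(d_1,d_2,k)$-pattern.

Each set shares $s/2$ or more positions with at most $2^s(2eM/s)^{s/2}$ sets. A greedy choice thus gives at least $(M/(72es))^{s/2}$ sets whose indicator matrices are more than $s$ apart in $\ell^1$.

Use the norm $X\mapsto\min\{\|Z\|_1:AZB^T=X\}$. The images of these indicators have norm at most $s$, and exact recovery keeps their distances above $s$. A volume comparison bounds their number by $3^r$. Exact recovery also forces $r\ge s$. Together these give
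$$r\gtrsim s\log(eM/s).$$

Take all subsets of one column of size $s=\lfloor d_1/2\rfloor$. Then $M=m_1$ and $r\le n_1$, which proves the first condition. The second is symmetric.

For the third, let $M=m_1m_2$ and $s=\max(1,\lfloor k/12\rfloor)$. Choose $s$ positions successively, with at most $\lfloor d_1/2\rfloor$ per column and $\lfloor d_2/2\rfloor$ per row. Before each choice, at most a quarter of the rows and a quarter of the columns are full, and at most $M/12$ positions are used. So at least $M/3$ positions are available. This produces at least $(M/3)^s/s!\ge(M/3s)^s$ sets, and $r\le n_1n_2$. ∎

In the following examples, $m_1=m_2=m$ and $n_1=n_2=n$.

*Distributed sparsity.* For $d_1=d_2=d$ and $k=dm$, conditions (1) reduce to $n\gtrsim\sqrt{dm\log(em/d)}$. For $d\ge2$, this is the optimal order for uniform $\ell^1$ recovery in the model of [8].

*Random supports.* Fix $n/m$. Take $d=\lfloor c'n\rfloor$ and $k=\lfloor d^2/8\rfloor$, with $c'$ small enough for (1). A uniformly random support of size $k$ has $d$ elements in a given row or column with probability at most $\binom kdm^{-d}\le e^{-d}$. It is therefore a $(d,d,k)$-pattern with probability at least $1-2me^{-d}$. So BP recovers a number of randomly placed coefficients proportional to $n^2$, the order suggested by the experiment in [1].

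*Failure of the RIP.* Take $m=n^4$, $d_1=d_2=1$ and $k=\lfloor c'n^2/\log m\rfloor$, so that (1) holds for small $c'$ and large $n$. With probability tending to one, the first rows of $A$ and $B$ each contain $k\le\sqrt m$ entries of modulus at least $\frac12\sqrt{(\log m)/n}$. Match these entries, and let $S$ carry the products of their signs. Then
$$\frac{\|ASB^T\|_F^2}{\|S\|_F^2}\ge\frac{(ASB^T)_{11}^2}{k}\ge\frac{k\log^2m}{16n^2}\longrightarrow\infty.$$
For a single fixed atom, the same ratio tends to one. Thus no rescaling of $B\otimes A$ has the RIP on this class, although Theorem 2 applies.

## 6. CONCLUSION

For independent Gaussian factors, the column, row and total counts considered in [1] determine, up to absolute constants, the sizes needed for uniform $\ell^1$ recovery. Once each factor can handle a single column or row, a separable dictionary needs the same order of samples as an unstructured one.

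We have not optimized the constants, and we have not analyzed the 2D-SL0 iteration of [1]. Gaussian dictionaries with $A=B$, or with three or more factors, are also not covered.

## 7. REFERENCES

[1] A. Ghaffari, M. Babaie-Zadeh, and C. Jutten, "Sparse decomposition of two dimensional signals," in *Proc. ICASSP*, 2009, pp. 3157–3160.

[2] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM Review*, vol. 43, pp. 129–159, 2001.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] A. Yu. Garnaev and E. D. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, pp. 1048–1052, 1984.

[5] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[6] S. Jokar and V. Mehrmann, "Sparse solutions to underdetermined Kronecker product systems," *Linear Algebra Appl.*, vol. 431, pp. 2437–2447, 2009.

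[7] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, pp. 494–504, 2012.

[8] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[9] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433, 2018.

[10] I. Dinur, M.-H. Hsieh, T.-C. Lin, and T. Vidick, "Good quantum LDPC codes with linear time decoders," in *Proc. STOC*, 2023.

[11] G. Kalachev and P. Panteleev, "Two-sided robustly testable codes," arXiv:2206.09973, 2022.

[12] S. Chevet, "Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$," *Séminaire sur la Géométrie des Espaces de Banach*, exp. 19, 1977–78.

[13] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, pp. 1877–1904, 2014.

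[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Chapters 7 and 9.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
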